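# Feasible Distributed Resource Allocation under Intermittent Link Noise: An Exact Criterion and Its Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask on which noisy networks a resource can be allocated optimally while the resource constraint holds exactly in every round. In each round, each link is either noiseless or corrupted by additive noise with an everywhere positive density. The set of noiseless links is i.i.d. in time, with a known but otherwise arbitrary law. We show that a feasible algorithm whose expected allocation tends to the optimum exists if and only if a linear condition holds for some block length. A weighted gradient iteration with a random weight matrix then converges almost surely for smooth, strictly convex, coercive costs, and has expected optimality gap $O(1/k)$ for strongly convex ones. A second criterion settles almost sure convergence alone, for smooth strongly convex costs. Under suitable independence assumptions the first condition is a finite test. In general both are undecidable: from any integer polynomial we construct a network that admits a feasible convergent algorithm exactly when the polynomial has a root in the nonnegative integers.

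**Keywords:** resource allocation, noisy networks, anytime feasibility, undecidability.

## 1. INTRODUCTION

Agents that share a fixed supply of power or bandwidth often have to act on their allocations while they are still computing them. An algorithm for this purpose is called *feasible* if the allocations add up to the supply at all times. On a noiseless network, Xiao and Boyd (2006) obtain feasibility by multiplying the gradient by a weight matrix whose columns sum to zero.

Cheng and Langbort studied this mechanism under noise. With noisy gradients, their stochastic version remains feasible and converges to the optimum. With noisy links, it meets the constraint only in expectation, and its cost tends to a random limit. This leaves a basic question: on which noisy networks can *any* algorithm be both feasible and convergent?

We answer this question for intermittent noise with arbitrary dependence between links (Assumption 1).

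- The mechanism of Xiao and Boyd is universal. If some feasible algorithm converges in expectation, however nonlinear or randomized, then so does a weighted gradient iteration whose random weight matrix is computed over a block of rounds (Theorem 7).
- For strongly convex costs, almost sure convergence has exactly one obstruction: a group of agents whose total allocation cannot respond to the costs (Theorem 8).
- The first criterion has a finite test when links fail independently, and when transmitters fail independently and each can fail completely (Theorem 9).
- No test exists in general, because the question contains Hilbert's tenth problem (Theorem 12 and Corollary 13).

Section 2 introduces transfers, the objects in which both criteria are stated. Section 3 builds the algorithm from them, and Section 4 proves the theorems. Section 5 gives examples and open questions, and Section 6 concludes.

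### 1.1 Problem Formulation

Let $(V,E)$ be a strongly connected directed graph with $V=\{1,\dots,n\}$ and $n\ge2$. In round $k=1,2,\dots$, a real vector $u_e(k)$ is sent on each link $e$. The algorithm fixes its finite dimension in advance. A random set $G(k)\subseteq E$ of links is *clean*, and the receiver obtains

$$u_e(k)\quad\text{if }e\in G(k),\qquad u_e(k)+v_e(k)\quad\text{otherwise.}$$

The receiver knows which case occurred, as a coordinate that is always sent as zero would reveal. The sender is not told. Agent $i$ has a private cost $f_i$ and can evaluate $f_i'$ up to additive computation noise.

**Assumption 1.**

1. The sets $G(k)$ are i.i.d. with law $p$ and support $\mathcal G$. The *network* $(V,E,p)$ is known.
2. The coordinates of the $v_e(k)$ have mean zero, uniformly bounded variance and everywhere positive densities.
3. The computation noises have mean zero and uniformly bounded variance.
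4. The sets $G(k)$, the coordinates of the $v_e(k)$ and the computation noises are mutually independent.

Within a round, the events $\{e\in G(k)\}$ may depend on each other in any way. Permanent Gaussian link noise is the case $\mathcal G=\{\emptyset\}$.

The agents must solve

$$\min_x\ F(x)=\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad \mathbf 1^\top x=c. \tag{1}$$

**Assumption 2.** Each $f_i:\mathbb R\to\mathbb R$ is twice continuously differentiable, strictly convex and coercive, and $f_i''\le L$ for some constant $L$.

We write $x^*$ for the minimizer, $F^*=F(x^*)$, and $\Pi=I-\mathbf 1\mathbf 1^\top/n$. The standard basis vectors are $\delta_i$, and $\mathbf 1_S$ is the indicator vector of $S\subseteq V$.

An *algorithm* specifies each agent's messages, and its allocation $x_i(k)$ after round $k$, as measurable functions of its own history and a shared random seed $\xi$ independent of the noise. It is *feasible* if $\mathbf 1^\top x(k)=c$ almost surely for every $k$.

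Our impossibility results use only the *test problems*

$$f_i(x_i)=\tfrac12(x_i-\theta_i)^2,\qquad\theta\in\{0,1\}^n,\qquad x^*=\Pi\theta+\tfrac cn\mathbf 1. \tag{2}$$

They hold even if agent $i$ is told $\theta_i$. Any computation noise can then be regarded as part of $\xi$.

### 1.2 Previous Work

Yi, Lei and Hong (2015) obtain almost sure convergence over noisy random networks, with the constraint met in the limit. Doostmohammadian et al. (2022) keep feasibility under packet loss by assuming that both ends of a link know whether a packet arrived. These works give sufficient conditions for particular iterations. Our conditions are also necessary, over all algorithms.

The difficulty of acting together without such knowledge is the coordinated attack problem (Gray, 1978). We use its classical argument of removing the last delivered message, and Theorem 9(a) is a direct adaptation of it.

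The closest characterization concerns consensus when each round's graph is drawn from a fixed set $\mathcal G$. Coulouma, Godard and Peters (2015) determine when consensus is solvable, and Paz et al. (2022) give an explicit decision procedure. We use the notion of view from this literature. Our result shows that replacing agreement by conservation of a sum destroys decidability.

Undecidability is known for distributed problems in which the task or specification is part of the input (Pnueli and Rosner, 1990; Gafni and Koutsoupias, 1999; Bollig et al., 2026). It is also known for agreement games whose observations are generated by an automaton (Berwanger and van den Bogaard, 2015). Here the task is always (1), and the network has no memory.

Our reduction applies a polynomial to commuting operators with integer eigenvalues. This device comes from undecidability proofs for linear partial differential equations (Denef and Lipshitz, 1984). What we add is its realization by an i.i.d. network.

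## 2. PRELIMINARIES

The iteration of Xiao and Boyd is

$$x\leftarrow x-W\nabla F(x),\qquad \mathbf 1^\top W=0,\qquad W\mathbf 1=0. \tag{3}$$

Column $r$ of $W$ is a zero-sum reallocation, scaled by a number that agent $r$ supplies. Only agents who hear from $r$ take part in it. We extend this description to several rounds of a random network.

A *pattern* is a sequence $\omega=(G_1,\dots,G_T)\in\mathcal G^T$. The *view* of agent $j$ is defined by $\mathrm{view}_j(0)=j$ and

$$\mathrm{view}_j(t)=\Big(\mathrm{view}_j(t-1),\ \{(i,\mathrm{view}_i(t-1)):(i,j)\in G_t\}\Big).$$

It records what $j$ can learn about $\omega$ over clean links. Agent $j$ *hears* $r$ in $\omega$ if $j=r$, or if some path from $r$ to $j$ has its links clean in strictly increasing rounds.

**Definition 3.** A *transfer* of length $T\ge 0$ from $r$ is a map $w:\mathcal G^T\to\mathbb R^n$ such that

1. $w_j(\omega)$ depends only on $\mathrm{view}_j(T)$;
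2. $w_j(\omega)=0$ if $j$ does not hear $r$ in $\omega$;
3. $\mathbf 1^\top w(\omega)=0$ for every $\omega$.

Let $U_T$ be the span of the means $\mathbb E\,w$ of all transfers of length at most $T$, from all agents, and let $U=\bigcup_TU_T\subseteq\mathbf 1^\perp$. A nonempty proper subset $S\subset V$ is *frozen* if $\mathbf 1_S^\top w\equiv0$ for every transfer $w$.

For fixed $T$ and $r$, the transfers are the solutions of a finite linear system. Thus $U_T$ is computable when $p$ is rational. Every transfer of length zero vanishes.

**Lemma 4.** Let $w$ be a transfer of length $T$. Suppose that $\alpha,\tilde\alpha\in\mathcal G^t$ give the same view to every agent except $i$. Then $\eta\mapsto w(\alpha\eta)-w(\tilde\alpha\eta)$ is a transfer of length $T-t$ from $i$.

*Proof.* By induction on rounds, the view of $j$ in $\alpha\eta$ is determined by its view in $\eta$ and by the views in $\alpha$ of the agents it hears in $\eta$. This gives properties 1 and 2. Property 3 is inherited from $w$. ∎

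## 3. ALGORITHM

Suppose that $U_T=\mathbf 1^\perp$. Choose transfers $w^1,\dots,w^{n-1}$, from agents $r_1,\dots,r_{n-1}$, whose means form a basis of $\mathbf 1^\perp$. A transfer can ignore extra rounds at the end, so we may take all of them to have length $T$. Let $b^1,\dots,b^{n-1}\in\mathbf 1^\perp$ be the dual basis, and put $W(\omega)=\sum_q w^q(\omega)(b^q)^\top$. Then

$$\mathbf 1^\top W(\omega)=0,\qquad W(\omega)\mathbf 1=0,\qquad \mathbb E\,W=\Pi. \tag{4}$$

Start from a deterministic feasible point, and take steps $\gamma_m>0$ with $\sum\gamma_m=\infty$ and $\sum\gamma_m^2<\infty$. Iteration $m$ lasts $n-1+T$ rounds.

1. Each agent evaluates its noisy gradient. During $n-1$ rounds, these values are forwarded along fixed paths to each $r_q$, picking up noise on the way. Agent $r_q$ takes the inner product of what it receives with $b^q$ and obtains $s_q=(b^q)^\top\nabla F(x)+\varepsilon_q$. Given the past, $\varepsilon_q$ has mean zero and bounded variance.
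2. During $T$ rounds, with pattern $\omega$, the agents exchange their views of these rounds and the numbers $s_q$ that they know. Noisy packets are discarded.
3. The allocation becomes

$$x^+=x-\gamma_m\sum_q w^q(\omega)s_q=x-\gamma_m\Big(W(\omega)\nabla F(x)+\sum_q w^q(\omega)\varepsilon_q\Big). \tag{5}$$

Agent $j$ can perform its part of (5). It knows $w_j^q(\omega)$ by property 1, and by property 2 it has received $s_q$ exactly whenever $w_j^q(\omega)\ne0$. By property 3 the algorithm is feasible.

Iteration (5) has the same form as that of Cheng and Langbort. The difference is that its noise term also sums to zero.

## 4. PROPERTIES

Assumption 1 is in force throughout this section.

### 4.1 Noise Effects

We first show that a feasible algorithm can respond to the costs only through transfers.

**Lemma 5.** Consider an algorithm that is feasible on all test problems. Let $K\ge0$ and $\lambda\in\mathbb R^n$.

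(i) If $\lambda^\top w\equiv0$ for every transfer of length at most $K$, then the law of $\lambda^\top x(K)$ does not depend on $\theta$.

(ii) If $\lambda\perp U_K$ and $x(K)$ is integrable for every $\theta$, then $\mathbb E\,\lambda^\top x(K)$ does not depend on $\theta$.

*Proof.* Put $y_{e,t}=u_e(t)+v_e(t)$ for all $e$ and $t\le K$. This is the vector delivered if $e$ is not clean in round $t$. The algorithm defines a measurable map $X$ with

$$x(K)=X(\theta,\xi,y,\omega),\qquad\omega=(G_1,\dots,G_K)\in\mathcal G^K,$$

and we regard $y$ as a free argument of $X$.

Given $\xi$ and $\omega$, the message $u_e(t)$ is a function of the earlier entries of $y$. The actual $y$ therefore has an everywhere positive conditional density. Hence, for every $\theta$, the law of $(\xi,y,\omega)$ has the same null sets as the product of the law of $\xi$, Lebesgue measure and $p^{\otimes K}$. Feasibility gives, for almost every $(\xi,y)$,

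$$\mathbf 1^\top X(\theta,\xi,y,\omega)=c\quad\text{for all }\theta\text{ and }\omega. \tag{6}$$

When $y$ is fixed, what a noisy link delivers does not depend on what is sent. The final history of agent $j$ is then determined by its view of rounds $t+1,\dots,K$ and by the histories at time $t$ of the agents it hears in those rounds. Between arguments satisfying (6), we therefore have:

- (A) Changing $\theta_i$ changes $X$, as a function of $\omega$, by a transfer from $i$.
- (B) Fix $G_1,\dots,G_t$ and a link $e$ into $i$. Changing $y_{e,t}$ changes $X$, as a function of $G_{t+1},\dots,G_K$, by a transfer from $i$.

For almost every $(\xi,y,\tilde y)$, all the finitely many arrays obtained by mixing the entries of $y$ and $\tilde y$ satisfy (6). So we may pass from $y$ to $\tilde y$ one entry at a time.

In case (i), these changes leave $\lambda^\top X$ unaltered. By Fubini's theorem, $\lambda^\top X$ agrees almost everywhere with a function of $(\xi,\omega)$ alone. This proves (i).

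In case (ii), let $Z_t$ be the average of $\lambda^\top X$ over $G_{t+1},\dots,G_K$ with $y$ held fixed. For $s\ge t$, changing $y_{e,s}$ leaves $Z_s$ unaltered by (B). It therefore leaves $Z_t$ unaltered, since $Z_t$ is an average of $Z_s$. Thus $Z_t$ agrees almost everywhere with a function of $\theta,\xi,G_1,\dots,G_t$ and the entries of $y$ before round $t$.

In the actual run, $G_t$ is independent of $\xi$, $G_1,\dots,G_{t-1}$ and those entries. The conditional expectation of $Z_t$ given these variables is therefore $Z_{t-1}$. It follows that $\mathbb E\,\lambda^\top x(K)=\mathbb EZ_K=\mathbb EZ_0$. By (A), $Z_0$ agrees almost everywhere with a function of $\xi$ alone. ∎

### 4.2 Convergence Analysis

We use the following form of a theorem of Robbins and Siegmund (1971).

**Lemma 6.** Let $Y_m,A_m\ge0$ be integrable and adapted to a filtration $(\mathcal F_m)$. Suppose that $\mathbb E[Y_{m+1}\mid\mathcal F_m]\le Y_m-A_m+\beta_m$, where the $\beta_m\ge0$ are deterministic and summable. Then almost surely $Y_m$ has a finite limit and $\sum A_m<\infty$.

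**Theorem 7.** The following are equivalent.

(a) Some algorithm is feasible, has integrable iterates, and satisfies $\mathbb E\,x(k)\to x^*$ on every test problem.

(b) $U=\mathbf 1^\perp$.

When they hold, algorithm (5) is feasible and $x(k)\to x^*$ almost surely for all costs satisfying Assumption 2. If also $f_i''\ge\mu>0$ for all $i$ and $\gamma_m=2/(\mu m)$, then $\mathbb EF(x(k))-F^*=O(1/k)$.

*Proof.* Suppose that (b) fails, and choose a nonzero $\lambda\in\mathbf 1^\perp$ orthogonal to $U$. For an algorithm as in (a), Lemma 5(ii) shows that $\mathbb E\,\lambda^\top x(k)$ does not depend on $\theta$. But $\lambda^\top x^*=\lambda^\top\theta$ does. So (a) fails.

Suppose that (b) holds. The subspaces $U_T$ increase, so $U_T=\mathbf 1^\perp$ for some $T$, and (5) is defined. Let $g=\Pi\nabla F(x)$ and $\Delta=\sum_qw^q(\omega)s_q$, and let $\mathbb E_m$ denote expectation given the past before iteration $m$. We have $s_q=(b^q)^\top g+\varepsilon_q$, and $\omega$ is independent of the past and of the $s_q$. Hence, for a constant $C$,

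$$\mathbb E_m\Delta=g,\qquad\mathbb E_m\|\Delta\|^2\le C(1+\|g\|^2). \tag{7}$$

Since $\nabla F$ is Lipschitz, all iterates have finite second moments. Taylor's theorem and $\nabla F(x)^\top g=\|g\|^2$ give, once $LC\gamma_m\le1$,

$$\mathbb E_mF(x^+)\le F(x)-\tfrac12\gamma_m\|g\|^2+\tfrac12LC\gamma_m^2. \tag{8}$$

Feasibility gives $F(x)\ge F^*$, so Lemma 6 applies. Almost surely $F(x)$ converges and $\sum\gamma_m\|g\|^2<\infty$, whence $\liminf\|g\|=0$.

By coercivity the iterates are bounded. Some subsequence therefore tends to a feasible point with $\Pi\nabla F=0$, which must be $x^*$. Thus $F(x)\to F^*$. Every cluster point is then optimal, and $x(k)\to x^*$.

If $f_i''\ge\mu$, then for feasible $x$,

$$\tfrac\mu2\|x-x^*\|^2\le F(x)-F^*\le\frac{\|g\|^2}{2\mu}. \tag{9}$$

By (8), the expected gap $a_m$ before iteration $m$ satisfies $a_{m+1}\le(1-2/m)a_m+O(m^{-2})$ for large $m$. Induction gives $a_m=O(1/m)$. Iterations have fixed length, so this is the stated rate. For the test problems $\mu=1$, and (9) gives (a). ∎

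Condition (a) covers every feasible algorithm that converges in probability with uniformly integrable iterates. If no integrability is required, the criterion depends only on the support of $p$.

**Theorem 8.** If some set is frozen, no algorithm is feasible and converges in probability to $x^*$ on all test problems. If no set is frozen, then for each $\mu>0$ some feasible algorithm converges almost surely to $x^*$ for all costs satisfying Assumption 2 and $f_i''\ge\mu$.

*Proof.* If $S$ is frozen, Lemma 5(i) shows that the law of $\mathbf 1_S^\top x(k)$ does not depend on $\theta$. By (2), $\mathbf 1_S^\top x^*$ does. This proves the first claim.

Suppose that no set is frozen. Let $\mathcal A$ be the space of all $\lambda$ such that $\lambda^\top w\equiv0$ for every transfer $w$. It contains $\mathbf 1$. If $\lambda\in\mathcal A$ and $w$ is a transfer, then $\mathrm{diag}(\lambda)w$ is a transfer. So $\mathcal A$ is closed under coordinatewise products. By polynomial interpolation, it contains the indicator of every level set of each of its members. As no set is frozen, $\mathcal A=\mathbb R\mathbf 1$.

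The values of transfers therefore span $\mathbf 1^\perp$. Choose transfers $w^q$ from agents $r_q$, and patterns $\omega^q$, such that the vectors $w^q(\omega^q)$ form a basis of $\mathbf 1^\perp$. Let $b^q\in\mathbf 1^\perp$ be the dual basis.

Agent 1 maintains a private vector $z$ with $\mathbf 1^\top z=c$. In its $j$-th step it sends $z$ to everyone, amplified by $2^j$. The agents undo the amplification, evaluate their gradients and return them. Agent 1 receives $\hat g$ and replaces $z$ by $z-\frac{2}{\mu j}\Pi\hat g$.

Here $\hat g-\nabla F(z)$ is the sum of a conditionally centered term of bounded variance and a term of mean square $O(4^{-j})$. Put $D_j=\mathbb E\|z-x^*\|^2$. Expanding the square and using strong convexity gives, for large $j$,

$$D_{j+1}\le\big(1-4/j+O(j^{-2})\big)D_j+O(2^{-j})\sqrt{D_j}+O(j^{-2})\le(1-2/j)D_j+O(j^{-2}).$$

Hence $D_j=O(1/j)$.

The allocation itself changes in stages. In stage $m$, agent 1 performs $8^m$ further private steps. It then collects $x$ and sends $(b^q)^\top(z-x)$ to $r_q$, amplifying these messages by $8^m$. Agent $r_q$ obtains

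$$s_q=(b^q)^\top(x^*-x)+\varepsilon_q,\qquad\mathbb E\,\varepsilon_q^2=O(8^{-m}).$$

The transfers are then run in consecutive blocks, as in step 2 of Section 3, and $\sum_q s_qw^q$ is added to $x$. This preserves feasibility.

By the Borel–Cantelli lemma, almost surely all $|\varepsilon_q|\le2^{-m}$ for large $m$. Let $d_m=\|x-x^*\|$ before stage $m$. For large $m$ and a constant $C\ge1$, we then have $d_{m+1}\le C(d_m+2^{-m})$. If the realized patterns are exactly the $\omega^q$, we have $d_{m+1}\le C2^{-m}$.

This last event has a fixed positive probability and is independent across stages. By Borel–Cantelli again, for all large $m$ it has occurred within the preceding $\sqrt m$ stages. The quantity $\max(1,2^md_m)$ is at most $2C$ after such a stage and grows by at most a factor $4C$ per stage. Therefore $d_m\le(4C)^{\sqrt m+1}2^{-m}\to0$. ∎

### 4.3 Independent Failures

Let $R_i=\{j:(i,j)\in G(1)\}$ be the set of agents that receive $i$ cleanly. Define

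$$K_i=\Big\{z\in\mathbb R^n:\sum_{j\in R_i}z_j=0\text{ almost surely}\Big\},\qquad Q_i=\mathrm{diag}\big(\mathbb P(j\in R_i)\big)_{j\in V}.$$

**Theorem 9.**

(a) Suppose that links are clean independently, and let $G_0$ consist of those that are clean with probability one. If $(V,G_0)$ is connected when directions are ignored, then $U_1=\mathbf 1^\perp$. Otherwise each of its components is frozen.

(b) Suppose that $R_1,\dots,R_n$ are independent and that each is empty with positive probability. Then $U=U_1=\sum_iQ_iK_i$.

*Proof.* (a) For $(i,j)\in G_0$, the constant $\delta_i-\delta_j$ is a transfer of length one from $i$. This settles the connected case.

Otherwise, take a transfer $w$ and a pattern. Delete one link outside $G_0$ from the last round that has such a link. Only agents in the component of its receiver can notice. Since $\mathbf 1^\top w=0$, the sum of $w$ over every component is unchanged. Repeating this leads to $(G_0,\dots,G_0)$. There $w$ is supported in one component, so all component sums are zero.

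(b) For $z\in K_i$, the vector with coordinates $z_j\mathbf 1\{j\in R_i\}$ is a transfer of length one from $i$, with mean $Q_iz$. Thus $\sum_iQ_iK_i\subseteq U_1$.

Conversely, take a transfer $w$ and a random pattern. Replace the reception sets by $\emptyset$ one at a time, from the last round backwards. Consider the step for sender $i$ in round $t$, and condition on all the other reception sets. Later rounds have already been emptied, so the final view of $j$ depends on the current set $R_i$ only through $\mathbf 1\{j\in R_i\}$.

The change in $w_j$ thus has the form $z_j\mathbf 1\{j\in R_i\}$, and property 3 gives $z\in K_i$. The mean change lies in $Q_iK_i$. When all the sets are empty, $w=0$. Summing over the steps gives $\mathbb E\,w\in\sum_iQ_iK_i$. ∎

In particular, under permanent Gaussian link noise, the failure observed by Cheng and Langbort cannot be repaired by any algorithm.

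### 4.4 Undecidability

In Theorem 9, one round suffices whenever any number does. We now show that in general no computable number of rounds suffices. The first step turns a Diophantine equation into a linear system for functions on words.

A *word system* has finitely many unknowns $\varphi_j$, each with a finite alphabet $A_j$, and finitely many equations. An equation $e$ consists of:

- three disjoint finite alphabets $B_e^-,B_e^\bullet,B_e^+$, of which the last two may be empty, with union $B_e$;
- a finite list of terms, each given by a sign, an index $j$ and a map $\pi:B_e\to A_j$;
- a right-hand side $\beta_e\in\{0,1\}$.

A word is *legal for $e$* if it consists of letters of $B_e^-$, then at most one letter of $B_e^\bullet$, then letters of $B_e^+$. Any of these parts may be empty. A *solution of length $T\ge1$* is a family of functions $\varphi_j:A_j^T\to\mathbb R$ such that

$$\sum_{\text{terms of }e}\pm\,\varphi_j\big(\pi(\alpha_1)\cdots\pi(\alpha_T)\big)=\beta_e \tag{10}$$

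for every $e$ and every word $\alpha_1\cdots\alpha_T$ legal for $e$.

**Lemma 10.** From $P\in\mathbb Z[d_1,\dots,d_\nu]$ one can compute a word system that has a solution of length $T$ if and only if $P$ has a root in $\{0,\dots,T\}^\nu$.

*Proof.* Let $A=\{0,1\}^\nu$, so that a word $z\in A^T$ is a binary $\nu\times T$ matrix. Write $z^{i,t}$ for $z$ with entry $(i,t)$ set to zero. On functions $\varphi:A^T\to\mathbb R$, define

$$(N_i\varphi)(z)=\sum_{t=1}^T\big(\varphi(z)-\varphi(z^{i,t})\big).$$

The multilinear monomials in the entries of $z$ form a basis of these functions. A monomial with $d_i$ factors from row $i$ is an eigenvector of $N_i$ with eigenvalue $d_i$. So the $N_i$ commute, and the eigenvalues of $P(N_1,\dots,N_\nu)$ are the values of $P$ on $\{0,\dots,T\}^\nu$. Consider the conditions

$$P(N_1,\dots,N_\nu)\varphi=0,\qquad\varphi(\text{all-ones matrix})=1. \tag{11}$$

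If $P$ has a root in that range, a corresponding monomial satisfies (11). Otherwise the operator is invertible and (11) has no solution.

It remains to express (11) by a word system that does not depend on $T$. The second condition is an equation over a one-letter alphabet. A homogeneous linear relation with integer coefficients among unknowns over $A$ is an equation with $B_e=B_e^-=A$, identity maps and repeated terms. So it suffices to express the relation $\psi=N_i\varphi$, since repeating it builds every monomial of $P(N_1,\dots,N_\nu)\varphi$.

Introduce an unknown $\sigma$ over $A\times\{-,+\}$. Let $\sigma_t(z)$ be its value at $z$ when the first $t$ columns are tagged $-$ and the rest are tagged $+$. Take the alphabets $A\times\{-\}$, $A\times\{\bullet\}$, $A\times\{+\}$, right-hand side zero, and four terms:

- $+\sigma$, with $\bullet$ read as $-$;
- $-\sigma$, with $\bullet$ read as $+$;
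- $-\varphi$, with the tags removed;
- $+\varphi$, with the tags removed and entry $i$ of a column tagged $\bullet$ set to zero.

On a word without $\bullet$, this equation reads $0=0$. With $\bullet$ in position $t$, it reads

$$\sigma_t(z)-\sigma_{t-1}(z)=\varphi(z)-\varphi(z^{i,t}).$$

Add two equations over $A$ stating that $\sigma_0=0$ and $\sigma_T=\psi$. Together the three equations imply $\psi=N_i\varphi$. Conversely, if $\psi=N_i\varphi$, the partial sums define a suitable $\sigma$. ∎

**Lemma 11.** In Lemma 10 we may require that all signs are $+$, all right-hand sides are $1$, and no unknown occurs twice in an equation.

*Proof.* For each term, introduce two fresh unknowns over $A_j$ with the equations $\varphi_j+\varphi'=0$ and $\varphi'+\varphi''=0$. Use $\varphi'$ in place of $-\varphi_j$, or $\varphi''$ in place of $+\varphi_j$. Next introduce an unknown $\iota$ over a one-letter alphabet with the equation $\iota=1$. In every equation with right-hand side zero, add $\iota$ on the left and $1$ on the right. These steps preserve solvability at each length. ∎

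**Theorem 12.** From $P\in\mathbb Z[d_1,\dots,d_\nu]$ one can compute a network and an agent $\mathsf a$ with the following properties. The law $p$ is rational, every link is clean with positive probability, and for every $T\ge1$:

(i) if $P$ has a root in $\{0,\dots,T\}^\nu$, then $U_T=\mathbf 1^\perp$;

(ii) otherwise $w_{\mathsf a}\equiv0$ for every transfer $w$ of length at most $T$.

The idea is that $\mathsf a$ gives up one unit, and (10) says that agents representing the unknowns absorb it exactly. An i.i.d. network also produces illegal words, so a detector takes up the difference on those. It is alerted through relays, which are arranged so that they cannot usefully absorb the unit themselves.

*Proof.* Take the system of Lemma 11. Write $\pi_{e,j}$ for the map attached to $\varphi_j$ in equation $e$, and let $B$ be the disjoint union of the $B_e$.

A *type* is a pair $(e,\chi)$ with $\chi\in\{-,\bullet,+\}$, and the letters of $B_e^\chi$ have this type. An ordered pair of types is *forbidden* if the two equations differ, or if the two tags form one of

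$$(\bullet,-),\quad(\bullet,\bullet),\quad(+,-),\quad(+,\bullet).$$

A word over $B$ is legal for some equation exactly when no letter and later letter have a forbidden pair of types.

*The network.* The agents are:

- $\mathsf a$, a hub $\mathsf h$ and a detector $\mathsf d$;
- a carrier $j$ for each unknown $\varphi_j$;
- two relays $(\tau,1),(\tau,2)$ for each type $\tau$;
- a beacon $[j,s]$ for each $j$ and $s\in A_j$, and a beacon $[\mathsf d,\alpha]$ for each $\alpha\in B$.

In each round, draw independently and uniformly a letter $\alpha\in B$ and a set $\rho\in\{\{1\},\{2\},\{1,2\}\}$. Let $\tau=(e,\chi)$ be the type of $\alpha$. The clean links are:

1. $\mathsf a\to j$ and $[j,\pi_{e,j}(\alpha)]\to j$, for each unknown $\varphi_j$ in $e$;
2. $[\mathsf d,\alpha]\to\mathsf d$;
3. $\mathsf a\to(\tau,i)$, for $i\in\rho$;
4. $(\tau',1)\to\mathsf d$ and $(\tau',2)\to\mathsf d$, for each $\tau'$ such that $(\tau',\tau)$ is forbidden;
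5. the links from $\mathsf h$ to all other agents except $\mathsf a$;
6. the link $\mathsf h\to\mathsf a$ and the links from all other agents to $\mathsf h$, each independently with probability $1/2$.

Let $E$ consist of the links that can be clean. Rules 5 and 6 make $(V,E)$ strongly connected.

The *reading* of carrier $j$ is the word over $A_j\cup\{\bot\}$ that records which of its beacons reached it cleanly in each round, with $\bot$ for none. Each carrier's view determines its reading. The detector's view determines the whole word $\alpha_1\cdots\alpha_T$. If that word is illegal, then $\mathsf d$ hears $\mathsf a$ by rules 3 and 4.

*Proof of (i).* Let $(\varphi_j)$ be a solution of length $T$. For a carrier $j$, let $w_j$ be the value of $\varphi_j$ at its reading if the reading contains no $\bot$, and zero otherwise. Put

$$w_{\mathsf a}=-1,\qquad w_{\mathsf d}=1-\sum_{\text{carriers }j}w_j,$$

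and set all other coordinates to zero.

Properties 1 and 3 of a transfer hold. A carrier whose reading has no $\bot$ hears $\mathsf a$. If the word is legal for $e$, these carriers are exactly the unknowns of $e$, and (10) gives $w_{\mathsf d}=0$. If the word is illegal, $\mathsf d$ hears $\mathsf a$. So property 2 holds, and $w$ is a transfer from $\mathsf a$.

Rule 5 also supplies the constant transfers $\delta_{\mathsf h}-\delta_i$ for $i\ne\mathsf a$. Together with $\mathbb E\,w$, they span $\mathbf 1^\perp$.

*Proof of (ii).* The word system now has no solution of any length $1\le t\le T$. We proceed in two steps.

*Step 1: a transfer $w$ from $\mathsf a$ of length $t\le T$ has $w_{\mathsf a}=0$ on patterns in which $\mathsf h\to\mathsf a$ is never clean.*

This is the only link into $\mathsf a$, so $w_{\mathsf a}$ is constant on these patterns. Suppose that the constant is nonzero. Then $t\ge1$, and we rescale $w$ so that the constant is $-1$.

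Call a pattern *closed* if no link of rule 6 is ever clean. On closed patterns:

- $\mathsf a$, $\mathsf h$ and the beacons have constant views, and neither $\mathsf h$ nor any beacon hears $\mathsf a$;
- a carrier's view is determined by its reading;
- a relay's view is determined by the rounds in which its link from $\mathsf a$ is clean;
- $\mathsf d$ hears $\mathsf a$ only if the word is illegal.

We can therefore define $\varphi_j(s)$, for $s\in A_j^t$, as the value of $w_j$ on any closed pattern in which $j$ has reading $s$. If there is no such pattern, put $\varphi_j(s)=0$.

Fix an equation $e$ and a word of length $t$ that is legal for $e$. For each triple $(\rho^-,\rho^\bullet,\rho^+)$ of sets, take the closed pattern with this word that uses $\rho^\chi$ in every round of type $(e,\chi)$. Give the triple the weight $\epsilon(\rho^-)\epsilon(\rho^\bullet)\epsilon(\rho^+)$, where

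$$\epsilon(\{1\})=\epsilon(\{2\})=1,\qquad\epsilon(\{1,2\})=-1.$$

The 27 weights sum to one. Add the corresponding identities $\mathbf 1^\top w=0$ with these weights.

Agent $\mathsf a$ contributes $-1$. Each carrier of $e$ contributes its term in (10), since its reading does not depend on the triple. The coordinate of a relay $((e,\chi),i)$ depends only on whether $i\in\rho^\chi$, and vanishes if $i\notin\rho^\chi$. The two sets that contain $i$ have opposite weights, so this relay contributes zero. No other agent hears $\mathsf a$.

The result is exactly (10). Thus $(\varphi_j)$ is a solution of length $t$, a contradiction.

*Step 2: arbitrary transfers and patterns.*

Let $w$ be a transfer of length at most $T$ from any agent $r$. Take a pattern, and let $t$ be the last round in which $\mathsf h\to\mathsf a$ is clean. Deleting this link from round $t$ gives another pattern, and at time $t$ changes only the view of $\mathsf a$.

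By Lemma 4, the change in $w$, as a function of the later rounds, is a transfer from $\mathsf a$. In the given pattern, $\mathsf h\to\mathsf a$ is never clean in those rounds. By Step 1, $w_{\mathsf a}$ does not change.

Repeating the deletion, we reach a pattern in which $\mathsf a$ hears only itself. There $w_{\mathsf a}=0$, by property 2 if $r\ne\mathsf a$ and by Step 1 if $r=\mathsf a$. ∎

**Corollary 13.** No procedure decides, given a network with rational $p$, whether some algorithm is feasible and converges to $x^*$ on all test problems. This holds whether convergence is meant almost surely, in probability, or as in Theorem 7(a). Moreover, on networks with $U=\mathbf 1^\perp$, the least $T$ with $U_T=\mathbf 1^\perp$ is not bounded by any computable function of $n$.

*Proof.* It is undecidable whether an integer polynomial has a root in the nonnegative integers (Matiyasevich, 1993). Consider the network built from $P$ in Theorem 12.

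If $P$ has such a root, Theorem 7 gives a feasible algorithm that converges in all three senses. If it has none, $\{\mathsf a\}$ is frozen and $U\ne\mathbf 1^\perp$. Theorems 7 and 8 then exclude all three senses.

Finally, a computable bound on $T$ would, by Theorem 12(ii), confine the search for a root of $P$ to a computable finite range. ∎

**Remark 14.** Suppose that noisy packets are lost instead of delivered, and that every link is clean with positive probability. Then Theorem 7 and Corollary 13 still hold. The impossibility claims carry over because an algorithm in our model may discard noisy packets.

For the algorithm, forward the gradients one path at a time. If all $n$ values reach $r_q$, let $s_q$ be their inner product with $b^q$, divided by the probability of that event. Otherwise let $s_q=0$. This preserves (7), and the proof is unchanged.

## 5. EXAMPLES

### 5.1 Two Small Networks

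Cheng and Langbort simulate six agents on the complete bipartite graph with sides $\{1,3,5\}$ and $\{2,4,6\}$. Suppose that each agent's transmission is independently clean for all its neighbors with probability $1/2$, and noisy for all of them otherwise.

Then $Q_iK_i$ consists of the zero-sum vectors supported on the neighbors of $i$. By Theorem 9(b), $\dim U=4$, so no feasible algorithm converges in expectation on all test problems. Now add the single link $1\to3$ to the transmission of agent 1. Its neighborhood then meets both sides, so $U_1=\mathbf 1^\perp$. Algorithm (5) is feasible and convergent, although no link is reliable and nothing is acknowledged.

The second example separates Theorems 7 and 8. On the complete graph with four agents, let $R_2=R_3=\emptyset$. Let $R_4$ and $R_1$ be independent and uniform on $\{\emptyset,\{1,3\},\{2,3\}\}$ and $\{\emptyset,\{2,4\},\{3,4\}\}$, respectively.

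Theorem 9(b) gives $\dim U=2<3$. However, transfers of length one take the values $\delta_1-\delta_3$, $\delta_2-\delta_3$ and $\delta_2-\delta_4$, so no set is frozen. A feasible algorithm can converge almost surely on all test problems, but none can converge in expectation on all of them.

### 5.2 Discussion and Future Work

Our algorithms use exact transmission of real numbers on clean links, as (3) does, and we have imposed no limit on power or message size. The constant in the $O(1/k)$ rate depends on the network and on the costs.

The networks of Theorem 12 have strongly dependent failures. We do not know whether the problem remains undecidable when $\mathcal G$ is closed under making further links clean. That class includes networks in which any set of at most $f$ links may be noisy in a round.

## 6. CONCLUSION

Under i.i.d. intermittent link noise, transfers determine whether feasibility and convergence can be achieved together. Their means decide convergence in expectation, and when they span the zero-sum vectors a weighted gradient iteration suffices. Their values decide almost sure convergence for strongly convex costs. Under the independence assumptions of Theorem 9, one round of the network gives a finite test. Under arbitrary dependence between links, no test exists.

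## REFERENCES

Berwanger, D. and van den Bogaard, M. (2015). Consensus game acceptors. In *Developments in Language Theory*.

Bollig, B., Bouyer-Decitre, P., Függer, M., Ghosh, D., Nowak, T., and Sznajder, N. (2026). Distributed LTL synthesis under arbitrary message adversaries. arXiv:2611.04561.

Cheng, A.Z.W. and Langbort, C. A feasible algorithm for distributed resource allocation with noisy communication and computation.

Coulouma, É., Godard, E., and Peters, J. (2015). A characterization of oblivious message adversaries for which consensus is solvable. *Theoretical Computer Science*, 584.

Denef, J. and Lipshitz, L. (1984). Power series solutions of algebraic differential equations. *Mathematische Annalen*, 267.

Doostmohammadian, M., Khan, U.A., Aghasi, A., and Charalambous, T. (2022). Distributed constraint-coupled optimization over lossy networks. arXiv:2208.14116.

Gafni, E. and Koutsoupias, E. (1999). Three-processor tasks are undecidable. *SIAM Journal on Computing*, 28(3).

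Gray, J. (1978). Notes on data base operating systems. In *Operating Systems: An Advanced Course*. Springer.

Matiyasevich, Y. (1993). *Hilbert's Tenth Problem*. MIT Press.

Paz, A., Rincon Galeana, H., Schmid, S., Schmid, U., and Winkler, K. (2022). Time complexity of consensus in dynamic networks under oblivious message adversaries. arXiv:2202.12397.

Pnueli, A. and Rosner, R. (1990). Distributed reactive systems are hard to synthesize. In *IEEE Symposium on Foundations of Computer Science*.

Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*. Academic Press.

Xiao, L. and Boyd, S. (2006). Optimal scaling of a gradient method for distributed resource allocation. *Journal of Optimization Theory and Applications*, 129(3), 469–488.

Yi, P., Lei, J., and Hong, Y. (2015). Distributed resource allocation over random networks based on stochastic approximation. arXiv:1511.07974.
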